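\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\pr}{\mathsf{P}}
\newcommand{\ex}{\mathsf{E}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}

\newtheorem{thm}{Theorem}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{The Stochastic Knapsack Game with Overflow:\\ Preference Lists and Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lu stated six monotonicity properties for a stochastic knapsack game in which a
rejected buyer never turns to another seller. We keep Lu's rule for updating
beliefs, and let each buyer purchase from the first willing seller on a
preference list. For a stationary distribution of lists, the six properties hold
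for all inventory priors with increasing failure rate if and only if no seller
both receives and passes on rejected buyers. For known inventories, we
characterize the families of lists for which the properties hold under all
independent, possibly time-varying, buyer distributions. The positive results
concern an explicit threshold equilibrium. The counterexamples apply to every
equilibrium.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

In the stochastic knapsack problem, a seller with a finite stock accepts or
rejects a sequence of offers before a deadline. The optimal policy compares the
offer with the marginal value of a unit, and this value decreases both in the
stock and in the elapsed time, see, e.g., \cite{DLR,PRK}. Lu \cite{Lu}
introduced a version with several sellers whose inventories are private. The
main result there, \cite[Theorem 2]{Lu}, consists of six monotonicity properties
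of the value functions. It assumes a static selection rule: a seller who accepts
is chosen with a fixed probability, whatever the others do. As we shall see,
a seller's value then does not depend on the competitors at all, and the two
properties that concern competitors are equalities. Other rules, including a
weighted one, are mentioned in \cite{Lu} but not analyzed.

Sellers do interact once a buyer rejected by one of them can overflow to
another. We model this by preference lists, and ask when the six properties
survive. Beliefs are updated as in \cite{Lu}, by conditioning on cumulative
sales. There are three answers, according to what is assumed about inventories.
\begin{itemize}
\item For arbitrary priors, the static rules are the only stationary list rules
that guarantee the six properties.
\item For priors with increasing failure rate, a stationary list rule guarantees
them exactly when no seller both receives and passes on overflow. This excludes
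every weighted rule with two or more sellers.
\item For known inventories, a family of lists guarantees them, under all
independent and possibly time-varying buyer distributions, exactly when it
consists of two layers of priority groups. The lists may then be arbitrarily
long.
\end{itemize}
The three positive statements follow from one theorem. It contains
\cite[Theorem 2]{Lu}, and it allows prices to vary in distribution over time and
to be correlated with the lists.

The closest work after \cite{Lu} treats agents who select a single reward each.
Ezra, Feldman and Kupfer \cite[Theorem 3]{EFK} show that, under one fixed
ranking, such agents behave in equilibrium like a single decision maker, and they
ask about multiple rewards and other tie-breaking rules. We borrow their pooling
idea, and apply it to groups of multi-unit sellers whose demand depends on the
sales of other groups. Gensbittel, Pizarro and Renault \cite{GPR} study the
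equilibrium payoffs of two agents under uniform tie-breaking. Substitution and
overflow among competitors appear in the inventory and booking games of
\cite{MvR,NS,Song}, and dynamic competition in prices is studied in
\cite{BHOW,GH,MT}. We know of no earlier classification of selection rules by the
monotonicity of equilibrium values.

Sec.~\ref{sec:models} describes the model, and Sec.~\ref{sec:dp} gives the
recursion and its threshold equilibrium. The main theorems and their implications
are in Sec.~\ref{sec:mono}. Sec.~\ref{sec:concl} concludes, and the two
appendices prove the theorems.

\section{Models and Preliminaries}
\label{sec:models}

\subsection{Model Descriptions}

There are $N$ sellers and $T$ periods, and unsold units are worthless. The
initial inventories $C_1,\dots,C_N$ are independent nonnegative integer random
variables with finite supports. Let $\bar C_n$ be the largest possible value of
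$C_n$. Each seller knows its own inventory, all the priors, and the vector
$\bs=(s_1,\dots,s_N)$ of cumulative sales. Following \cite[Sec.~3]{Lu}, the
competitors of seller $m$ regard its remaining stock as a random variable
$R_m(s_m)$, distributed as $C_m-s_m$ given $C_m\ge s_m$. Put
\[
h_m(r)=\pr[C_m>r\mid C_m\ge r],\qquad 0\le r\le \bar C_m,
\]
and $h_m(r)=0$ for $r>\bar C_m$. The prior has {\it increasing failure rate}
(IFR) if $h_m$ is nonincreasing. Binomial priors and uniform priors on an
interval are examples. An inventory is {\it known} if $C_m$ is deterministic;
such a prior is also IFR.

The buyer in period $t$ has a price $P_t>0$ and an ordered list $L_t$ of distinct
sellers. The list belongs to a given family $\cL$ or is empty. The pairs
$(P_t,L_t)$ have finite supports and known distributions, and they are
independent of each other and of the inventories. Sellers observe $P_t$ but not
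$L_t$. Those with stock simultaneously accept or reject, and the others reject.
The first seller on $L_t$ who accepts sells one unit at price $P_t$. If there is
none, the buyer leaves.

\subsection{Classes of Selection Rules}

In a {\it stationary rule}, the lists are identically distributed and independent
of the prices, and $\cL$ is the set of nonempty lists of positive probability.
For such a rule, write
\[
a_n=\pr[n\in L_t],\qquad
q_{mn}=\pr[m,n\in L_t\text{ and $m$ is ahead of $n$}].
\]
The rule is {\it static} if no list has more than one seller. This is the rule of
\cite{Lu}, with $\pi_n=a_n$. A {\it weighted rule} chooses among the accepting
sellers with probabilities proportional to weights $w_n>0$. It is the stationary
rule that orders all sellers by independent exponential variables with rates
$w_n$.

Write $m\to n$ if $m$ is ahead of $n$ on some list in $\cL$. These arcs form the
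{\it overflow graph}. A {\it layering} of $\cL$ is a partition of the sellers
into groups, each with a fixed internal order and each labeled {\it upper} or
{\it lower}, such that every list is either one group, or an upper group followed
by a lower group. For instance, the lists $(1,2,4,5)$, $(3,4,5)$, $(1,2)$ and
$(4,5)$ have a layering with upper groups $(1,2)$ and $(3)$ and lower group
$(4,5)$. A family with a layering has an acyclic overflow graph.

We call $\cL$ {\it two-tier} if it has a layering in which all groups are single
sellers. Equivalently, there are no arcs $i\to j\to k$, where $k=i$ is allowed.
Indeed, without such arcs every list has at most two sellers, and those with an
outgoing arc can be labeled upper.

\section{A Dynamic Recursion with Overflow}
\label{sec:dp}

A strategy of seller $n$ gives a probability of accepting for each time $t$,
sales vector $\bs$, price $p$ and own stock $d$ with $1\le d\le\bar C_n-s_n$.
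Fix a strategy profile. From the viewpoint of $n$, the competitors have
independent stocks $R_m(s_m)$ and follow their strategies. Let $J$ be the seller
who makes the sale, with $J=0$ if there is none. Let $\be_m$ be the $m$-th unit
vector, and $\be_0=\bz$. The value functions are defined by
$v_n(T+1,d,\bs)=v_n(t,0,\bs)=0$ and, for $d\ge1$,
\begin{equation}
\label{eqn:rec}
v_n(t,d,\bs)=\ex\Big[\max\,\ex\big[P_t\one_{J=n}
+v_n(t+1,d-\one_{J=n},\bs+\be_J)\,\big|\,P_t\big]\Big].
\end{equation}
The maximum is over the two actions of $n$. The profile is an {\it equilibrium}
if it uses only maximizing actions. Equilibria exist, by backward induction and
Nash's theorem. For a static rule, \eqref{eqn:rec} is the recursion of \cite{Lu},
with the expectations over competitors' stocks absorbed into $v_n$.

\medskip\noindent{\bf Remark }
With known inventories, these are the Markov perfect equilibria of the game. With
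private inventories, the updating rule of \cite{Lu} ignores the times and prices
of past sales, so it is not full Bayesian updating. Recursion \eqref{eqn:rec} is
then the dynamic program of a seller for whom the competitors' stocks are drawn
afresh from $R_m(s_m)$ in each period.

\medskip
For $d\ge1$, define the marginal value
\[
\Delta_n(t,d,\bs)=v_n(t,d,\bs)-v_n(t,d-1,\bs+\be_n).
\]
The {\it balance rule} of \cite{Lu} accepts $p$ exactly when
$p\ge\Delta_n(t+1,d,\bs)$. We say that $n$ is {\it reached}, and denote this
event by $B_n$, if $n$ is on the list and nobody ahead of $n$ accepts. Let $A(n)$
be the set of sellers from which a directed path of positive length leads to $n$.

\begin{pro}
\label{pro:eq}
If the overflow graph is acyclic, the balance rule is an equilibrium, and
$v_n(t,d,\bs)$ depends on $\bs$ only through $(s_m)_{m\in A(n)}$. Every
equilibrium in which indifferent sellers accept has the same value functions.
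\end{pro}

\noindent{\bf Proof }
Assume the statements from period $t+1$ on. The action of $n$ matters only on
$B_n$. If $n$ rejects on $B_n$, any sale is made by a seller behind $n$, who is
not in $A(n)$ because the graph is acyclic. Whatever the competitors do, the gain
from accepting is therefore
\[
\pr[B_n\mid P_t=p]\,\big(p-\Delta_n(t+1,d,\bs)\big).
\]
So the balance rule is optimal. If $J'$ denotes the first accepting seller on the
list other than $n$, or $0$ if there is none, then for $d\ge1$,
\begin{equation}
\label{eqn:acyc}
v_n(t,d,\bs)=\ex\Big[v_n(t+1,d,\bs+\be_{J'})
+\one_{B_n}\big(P_t-\Delta_n(t+1,d,\bs)\big)^+\Big].
\end{equation}
On every list, the members of $A(n)$ form an initial segment. Hence the right
side involves only the decisions of sellers $m\in A(n)$. Their distributions
depend only on the coordinates in $\{m\}\cup A(m)\subseteq A(n)$.

Finally, in an equilibrium where indifferent sellers accept, seller $m$ can
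depart from the balance rule only if $\pr[B_m\mid P_t=p]=0$. Going down the list,
we see that the first accepting seller is almost surely the same as under the
balance rule. Thus \eqref{eqn:acyc} has the same value. $\Box$

\medskip\noindent{\bf Remark }
For a static rule $A(n)$ is empty, so $v_n$ does not depend on $\bs$.

\medskip
In the last period, for any family $\cL$, a seller with stock strictly prefers to
accept whenever it is reached with positive probability. In every equilibrium,
the sale therefore goes to the first listed seller with stock, and for $d\ge1$,
\begin{equation}
\label{eqn:last}
v_n(T,d,\bs)=\ex\Big[P_T\one_{n\in L_T}
\prod_{m\text{ ahead of $n$ on }L_T}\big(1-h_m(s_m)\big)\Big].
\end{equation}

\section{Monotonicity of the Value Functions and its Limits}
\label{sec:mono}

The six properties below are numbered as in \cite[Theorem 2]{Lu}. For (5) and (6)
we use the forms given in the appendix of that paper.

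\begin{thm}
\label{thm:mono}
Suppose that $\cL$ has a layering in which every member of a group with two or
more sellers has a known inventory, and every member of an upper group has an IFR
prior. Then the value functions of the balance rule satisfy the following, for
$1\le t\le T$ and $m\ne n$, whenever the terms are defined.
\begin{itemize}
\item[(1)] $v_n(t,d,\bs)\ge v_n(t,d-1,\bs)$;
\item[(2)] $v_n(t,d,\bs)\le v_n(t,d,\bs+\be_m)$;
\item[(3)] $v_n(t,d,\bs)\ge v_n(t+1,d,\bs)$;
\item[(4)] $\Delta_n(t,d,\bs)\ge\Delta_n(t,d+1,\bs)$;
\item[(5)] $\Delta_n(t,d,\bs)\ge\Delta_n(t+1,d,\bs)$;
\item[(6)] $\Delta_n(t,d,\bs)\le\Delta_n(t,d,\bs+\be_m)$.
\end{itemize}
\end{thm}

For a static rule, each seller can be taken as a lower group. No condition on the
priors remains, and we recover the theorem of \cite{Lu}.

\medskip\noindent{\bf Remark }
For a two-tier stationary rule, \eqref{eqn:last} reads
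\[
v_n(T,1,\bs)=\ex[P_T]\Big(a_n-\sum_{m\ne n}q_{mn}h_m(s_m)\Big).
\]
If $m\to n$ and $\bar C_n\ge1$, property (2) thus forces the prior of $m$ to be
IFR. The formula also shows that (2) and (6) can be strict.

\medskip
The next theorem shows that the structural assumption is necessary. Call an
instance {\it monotone} if at least one of its equilibria satisfies (1)--(6).

\begin{thm}
\label{thm:class}
\begin{itemize}
\item[(a)] All instances with a given stationary rule are monotone if and only if
the rule is static.
\item[(b)] All instances with a given stationary rule and IFR priors are monotone
if and only if the rule is two-tier. If it is not, there is a counterexample with
$T\le3$ and i.i.d.\ prices taking at most three values.
\item[(c)] All instances with known inventories and lists from a given family
$\cL$ are monotone if and only if $\cL$ has a layering. Here the distribution of
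$(P_t,L_t)$ may depend on $t$. If there is no layering, there is a counterexample
with $T\le6$ and all inventories at most two.
\end{itemize}
\end{thm}

We turn to the implications for revenue management. Properties (4)--(6), inserted
in the balance rule, give the following.

\begin{pro}
Under the assumptions of Theorem \ref{thm:mono}, a seller who accepts an offer
under the balance rule also accepts it with more stock, at a later time, or when
the competitors have sold less.
\end{pro}

\noindent{\bf Remark }
A competitor's sale thus makes a seller weakly more selective. The competitor is
closer to running out, and more overflow can be expected.

\medskip
A weighted rule has arcs in both directions between any two sellers. Theorem
\ref{thm:class}(b) and the first example in the proof of (c) therefore give the
following.

\begin{pro}
Every weighted rule with $N\ge2$ has an instance with IFR priors and i.i.d.\
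prices that is not monotone. For two sellers with weights $3$ and $1$, there is
also such an instance with known inventories and deterministic, time-varying
prices in place of the i.i.d.\ ones.
\end{pro}

\section{Conclusions}
\label{sec:concl}

The monotonicity theorem of \cite{Lu} extends to one step of overflow under IFR
priors, and to two layers of priority groups under known inventories. Neither
class can be enlarged, in the sense of Theorem \ref{thm:class}. Two questions are
not settled here. The necessity proof for known inventories varies the
distribution of lists over time, so it does not classify individual stationary
rules in that setting. Also, our results for private inventories use the updating
rule of \cite{Lu}, and make no claim about perfect Bayesian equilibria.

\appendix
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

\section{Proof of Theorem \ref{thm:mono}}

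We define a pooled value function for each group and prove its monotonicity. We
then show that each seller's value is an increment of that function.

\subsection*{The one-period operator}

Let $\cC$ be the set of nondecreasing concave functions $f$ on $\{0,1,\dots\}$
with $f(0)=0$. Put $\delta f(d)=f(d)-f(d-1)$ for $d\ge1$, and
$\delta f(0)=\infty$. Write $f\preceq g$ if $\delta f(d)\le\delta g(d)$ for all
$d\ge1$. Both $\cC$ and $\preceq$ are preserved by taking averages. Define
\[
K_pf(d)=f(d)+\big(p-\delta f(d)\big)^+ .
\]
The following fact is classical for a single seller, see \cite{DLR,PRK}.

\begin{lem}
\label{lem:K}
If $f,g\in\cC$, then $K_pf\in\cC$ and $f\preceq K_pf$. Moreover, $f\preceq g$
implies $K_pf\preceq K_pg$.
\end{lem}

\noindent{\bf Proof }
Checking the three positions of $p$ relative to $\delta f(d)\le\delta f(d-1)$
gives
\[
\delta K_pf(d)=\max\big\{\delta f(d),\,\min\{p,\delta f(d-1)\}\big\},\qquad d\ge1.
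\]
All three claims follow from this formula. $\Box$

\subsection*{Pooled value functions}

For an upper group $F$, let $x_F=\sum_{m\in F}s_m$, and let $\bx=(x_F)$. The
perceived total stock of $F$ has a distribution that depends only on $x_F$; call
it $R_F(x_F)$. It is stochastically nonincreasing in $x_F$. For known inventories
it equals $\sum_{m\in F}C_m-x_F$. For $F=\{m\}$ the claim follows from IFR,
because
\[
\pr[R_m(r)\ge k]=h_m(r)h_m(r+1)\cdots h_m(r+k-1).
\]

For each group $G$ we define functions $W_G^{t,\bx}$ of the stock, starting from
$W_G^{T+1,\bx}=0$. For an upper group $F$ they do not depend on $\bx$, and
\[
W_F^{t}=\ex\big[\one_{F\subseteq L_t}K_{P_t}W_F^{t+1}
+\one_{F\not\subseteq L_t}W_F^{t+1}\big].
\]
By Lemma \ref{lem:K}, $W_F^t\in\cC$. Consequently,
\[
\alpha_F(t,p,x_F)=\pr\big[\delta W_F^{t+1}(R_F(x_F))\le p\big]
\]
is nonincreasing in $x_F$. It vanishes at the largest possible $x_F$.

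Let $\xi$ be uniform on $(0,1)$ and independent of the buyer. For a group $G$,
say that an upper group $F\ne G$ {\it intercepts} at $\bx$ if $L_t$ begins with
$F$ and $\xi<\alpha_F(t,P_t,x_F)$. For a lower group $G$, set
$W_G^{t,\bx}=\ex[\Phi^{\bx}]$, where
\begin{equation}
\label{eqn:W}
\Phi^{\bx}=
\begin{cases}
W_G^{t+1,\bx+\be_F} & \text{if $F$ intercepts at $\bx$},\\
K_{P_t}W_G^{t+1,\bx} & \text{if no group intercepts and $G\subseteq L_t$},\\
W_G^{t+1,\bx} & \text{otherwise}.
\end{cases}
\end{equation}
The same identity holds when $G$ is upper, since then $W_G$ does not depend on
$\bx$, and no list contains two upper groups.

\begin{lem}
\label{lem:W}
For every group $G$, every upper group $F$ and $t\le T$,
\[
W_G^{t,\bx}\in\cC,\qquad W_G^{t,\bx}\preceq W_G^{t,\bx+\be_F},\qquad
W_G^{t+1,\bx}\preceq W_G^{t,\bx}.
\]
\end{lem}

\noindent{\bf Proof }
The first claim follows from \eqref{eqn:W}, Lemma \ref{lem:K} and backward
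induction.

For the second claim, assume it at $t+1$, and compare $\Phi^{\bx}$ with
$\Phi^{\bx+\be_F}$ for the same $(P_t,L_t,\xi)$. If the same case of
\eqref{eqn:W} applies to both, the induction hypothesis and Lemma \ref{lem:K}
give $\Phi^{\bx}\preceq\Phi^{\bx+\be_F}$. As $\alpha_F$ is nonincreasing, the
only other possibility is that $F$ intercepts at $\bx$ but not at $\bx+\be_F$.
Put $f=W_G^{t+1,\bx+\be_F}$. Then $\Phi^{\bx}=f$, while $\Phi^{\bx+\be_F}$ is $f$
or $K_{P_t}f$. The comparison holds again, and we take expectations.

For the third claim, the second claim and Lemma \ref{lem:K} show that
$W_G^{t+1,\bx}\preceq\Phi^{\bx}$ in each of the three cases. $\Box$

\subsection*{The value of an individual seller}

For $n\in G$, let $D_n=\sum(C_m-s_m)$, the sum being over the members $m$ of $G$
ahead of $n$. This number is known, and it is zero if $G=\{n\}$. We claim that
\begin{equation}
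\label{eqn:pool}
v_n(t,d,\bs)=W_G^{t,\bx}(D_n+d)-W_G^{t,\bx}(D_n).
\end{equation}
For a single group of sellers with one unit each, this is the correspondence in
\cite[Theorem 3]{EFK}. A sale by $n$ changes neither $D_n$ nor any coordinate of
$\bx$ on which $W_G$ depends. So \eqref{eqn:pool} implies
\begin{equation}
\label{eqn:marg}
\Delta_n(t,d,\bs)=\delta W_G^{t,\bx}(D_n+d).
\end{equation}

Formula \eqref{eqn:pool} is trivial at $T+1$, and for $d=0$. Assume it at $t+1$
for all sellers. Consider an initial segment of a group $G$, with total stock
$D$. By \eqref{eqn:marg} and concavity, its last member with stock has the lowest
threshold. Hence some member of the segment accepts $p$ if and only if
$p\ge\delta W_G^{t+1,\bx}(D)$; this includes the case $D=0$. In particular, an
upper group $F$ contains an accepting seller with probability
$\alpha_F(t,p,x_F)$. When $F\ne G$ heads the list, we may identify this event
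with interception.

Now fix $n\in G$ and $d\ge1$, and put $D=D_n$, $f=W_G^{t+1,\bx}$ and $p=P_t$. We
check that the integrand in \eqref{eqn:acyc} equals
$\Phi^{\bx}(D+d)-\Phi^{\bx}(D)$.
\begin{itemize}
\item If $F$ intercepts, then $\bx$ becomes $\bx+\be_F$ and $D$ is unchanged, as
required.
\item If no group intercepts and $G$ is not on the list, any sale is made in a
lower group other than $G$. Both $\bx$ and $D$ are unchanged, as required.
\item Suppose that no group intercepts, $G$ is on the list, and
$p\ge\delta f(D)$. A member of $G$ ahead of $n$ sells, so the integrand is
$f(D-1+d)-f(D-1)$. This equals $K_pf(D+d)-K_pf(D)$, since also
$p\ge\delta f(D+d)$.
\item In the remaining case, $p<\delta f(D)$ and $n$ is reached. The integrand is
$f(D+d)-f(D)+(p-\delta f(D+d))^+$, which again equals $K_pf(D+d)-K_pf(D)$.
\end{itemize}
Taking expectations proves \eqref{eqn:pool}.

\subsection*{Validity of (1)--(6)}

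By \eqref{eqn:marg} and Lemma \ref{lem:W}, $\Delta_n$ is nonnegative and
satisfies (4) and (5). A sale by $m\ne n$ lowers $D_n$ by one, or raises $x_F$ by
one for an upper group $F\ne G$, or leaves \eqref{eqn:marg} unchanged. Property
(6) follows from concavity in the first case, and from the second claim of Lemma
\ref{lem:W} in the second. Finally, \eqref{eqn:pool} and \eqref{eqn:marg} give
$v_n(t,d,\bs)=\sum_{r=1}^d\Delta_n(t,r,\bs)$. Hence (1), (2) and (3) follow from
nonnegativity, (6) and (5), respectively. $\Box$

\section{Proof of Theorem \ref{thm:class}}

Sufficiency in all three parts follows from Theorem \ref{thm:mono}. Each
counterexample below involves two or three sellers, whom we renumber $1,2,3$. All
other sellers have zero inventory and are omitted from the lists. Throughout, we
fix an arbitrary equilibrium, which may be mixed.

\subsection*{Necessity in (a)}

Suppose that $q_{12}>0$. Take $T=1$, $P_1=1$, $C_2=1$, and $C_1$ uniform on
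$\{0,2\}$. Then $h_1(0)=1/2$ and $h_1(1)=1$. By \eqref{eqn:last},
\[
v_2(1,1,\bz)=a_2-q_{12}/2>a_2-q_{12}=v_2(1,1,\be_1),
\]
so (2) fails.

\subsection*{Necessity in (b): overflow in both directions}

Suppose that $1\to2\to1$. Write $a=a_2$, $q=q_{12}$ and $q'=q_{21}$, so that
$0<q\le a$ and $0<q'\le a_1$. Put $\eta=a/8$. Let $C_2$ be uniform on $\{0,1\}$,
and let $C_1\in\{0,1,2,3\}$ have
\[
h_1(0)=\eta,\qquad h_1(1)=h_1(2)=\eta/4 .
\]
Both priors are IFR. Take $T=2$, with the equally likely prices $p=a-\eta q/2$
and $2-p$. The mean price is one, and $p>a/2$. By \eqref{eqn:last},
\[
v_1(2,d,\bs)=a_1-q'h_2(s_2)\quad(d\ge1),\qquad v_2(2,1,\bs)=a-qh_1(s_1).
\]

Consider period 1, with $\bs\in\{\bz,\be_1\}$ and price $y$. Let $z\le\eta$ be
the probability that seller 1 accepts. The gain of seller 2 from accepting is
\[
(a-qz)\big(y-a+qh_1(s_1)\big)-zq'q\big(h_1(s_1)-h_1(s_1+1)\big).
\]
The subtracted term accounts for the buyer overflowing to seller 1, and lies in
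$[0,q\eta^2]$. Also, $a-qz\ge a/2$. For $(\bs,y)=(\be_1,p)$ we have
$y-a+qh_1(s_1)=-\eta q/4$, so the gain is negative. In the other three cases
$y-a+qh_1(s_1)\ge\eta q/2$, so the gain is at least $q\eta(a/4-\eta)>0$. Thus
seller 2, if it has stock, accepts in all cases except $(\be_1,p)$.

Compare seller 1 at $(d,\bs)=(3,\bz)$ and at $(2,\be_1)$. In both states its
continuation value is $g=a_1-q'/2$, plus $q'/2$ if seller 2 sells. At the high
price the two decision problems coincide. At the price $p$, seller 1 obtains
$g+a_1p$ in state $(2,\be_1)$. In state $(3,\bz)$, accepting and rejecting give,
respectively,
\[
g+\Big(a_1-\frac{q'}2\Big)p+\frac{(a-q)q'}4
\qquad\text{and}\qquad g+\frac{aq'}4 .
\]
Both are less than $g+a_1p$, because $p>a/2$ and $0<q'\le a_1$. Hence
$\Delta_1(1,3,\bz)<0=\Delta_1(2,3,\bz)$, and (5) fails.

\subsection*{Necessity in (b): two successive overflows}

If the rule is not two-tier and has no pair of opposite arcs, there are distinct
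sellers with $1\to2\to3$ and $q_{21}=q_{32}=0$. An arc $3\to1$ is possible. Write
$a=a_2$, $q=q_{12}$ and $q'=q_{23}$.

Take $T=3$ and a small $\eta>0$. Let $C_1\in\{0,1\}$ with $\pr[C_1=1]=\eta$, let
$C_2\in\{1,2\}$ with $\pr[C_2=2]=1/8$, and let $C_3=3$. These priors are IFR. The
prices $p/2$, $p$ and $H=3-3p/2$ are equally likely, so the mean price is one.
Choose $p>0$ with
\[
p^*-\frac{aq\eta}3<p<p^*,\qquad\text{where}\quad
p^*=\frac{2a^2}{6-3a}\le\frac{2a}3,
\]
and such that no price equals $b=a_1-q_{31}$. Note that $2\le H\le3$. We compare
the starting states $\bz$ and $\be_1$. The idea is that the small chance of
seller 1 having stock changes one decision of seller 2, and that seller 3 gains
more from this change than it loses to seller 1.

{\it The decisions of seller 2.} In all reachable states $h_3=1$. By
\eqref{eqn:last}, the period 3 values of sellers 1 and 2, if they have stock, are
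$b$ and $g=a-qh_1(s_1)$. Seller 1 is reached with probability at least $q$,
because a list with 1 ahead of 2 cannot have 3 ahead of 1. So in period 2, seller
1, if it has stock, accepts $y$ exactly when $y>b$. Seller 2 is then reached with
probability
\[
r(y)=a-qh_1(s_1)\one_{y>b}>0,
\]
whatever $s_2$ and $s_3$ are. Seller 1 never sells when seller 2 is reached.
Therefore, in period 2, seller 2 accepts every price with two units, and (for
small $\eta$) only $H$ with one unit. Moreover,
\begin{align*}
v_2(2,2,\bs)&=g+\ex[r(P_2)P_2]+\varepsilon_2(\bs),\\
v_2(2,1,\bs)&=g+\ex[r(P_2)(P_2-g)^+]+\varepsilon_1(\bs).
\end{align*}
The terms $\varepsilon_i(\bs)\in[0,q\eta^2]$ come from a sale by seller 1 in
period 2, and vanish if $s_1=1$.

In period 1, seller 2 with two units thus compares the price with a number within
$q\eta^2$ of $\ex[r(P_2)\min\{P_2,g\}]$. At $\bs=\be_1$ this number is exactly
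\[
\tau=\frac a3\Big(\frac{3p}2+a\Big)=p+\Big(1-\frac a2\Big)(p^*-p)>p .
\]
At $\bs=\bz$, for $\eta<a^2/6$, it is at most
\[
\tau-\frac{aq\eta}3+q\eta^2<p-\frac{a^2q\eta}6+q\eta^2<p .
\]
So with two units, seller 2 accepts $p$ at $\bz$ and rejects it at $\be_1$. In
both states the number is $p^*+O(\eta)$, so $p/2$ is rejected and $H$ is
accepted. With one unit, the corresponding number is $2a-p^*+O(\eta)$. As
$p^*<2a-p^*<2$, only $H$ is accepted. For small $\eta$, the behavior of seller 2
from the two starting states therefore differs in just one decision. It never
depends on $s_3$, and after period 1 it does not depend on $s_1$.

{\it The revenue of seller 3.} Consider the process in which seller 1 never has
stock, and the stock of seller 2 is drawn from $R_2(s_2)$ in each period. Let
$Z^{\rm acc}$ and $Z^{\rm rej}$ be the expected sum of the prices that seller 2
accepts, whether or not it makes the sale, under the two versions of that
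decision. Seller 3 cannot run out before the end and cannot influence seller 2.
At $\be_1$ it is therefore optimal to accept always, and
\[
v_3(1,3,\be_1)=3a_3-q'Z^{\rm rej}.
\]
Starting from $\bz$, seller 1 is drawn with stock in some period with probability
at most $3\eta$, and total revenue is at most 9. The policy of always accepting
gives
\[
v_3(1,3,\bz)\ge3a_3-q'Z^{\rm acc}-27\eta .
\]
Let $Z_t(k)$ be the expected sum from period $t$ on, given $s_2=k$. Then
$Z_3(0)=1$, $Z_3(1)=1/8$, $Z_3(2)=0$, and
\begin{align*}
Z_2(0)&=1+\frac13\Big(H-\frac{7a}8\Big)+\frac1{24}\Big(\frac{3p}2-\frac{7a}4\Big)
\ge1+\frac13-\frac1{12}=\frac54,\\
Z_2(1)&=\frac18+\frac1{24}\Big(H-\frac a8\Big)\le\frac14 .
\end{align*}
The decision in question arises with probability $1/24$, so
\[
Z^{\rm acc}-Z^{\rm rej}=\frac1{24}\Big(p-a\big(Z_2(0)-Z_2(1)\big)\Big)
\le-\frac a{72}.
\]
Hence $v_3(1,3,\bz)-v_3(1,3,\be_1)\ge aq'/72-27\eta>0$ for small $\eta$, and (2)
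fails.

\subsection*{Necessity in (c): overflow in both directions}

Suppose that $1\to2\to1$. In each period, use the list $(1,2)$ with probability
$3/4$ and $(2,1)$ with probability $1/4$. Take $C_1=2$, $C_2=1$, $T=3$, and the
prices $17$, $40$, $32$, in this order. We describe states by the remaining
stocks.

In period 3, the values are $24$ and $8$ if both sellers have stock, and a lone
seller obtains $32$. In period 2, accepting is strictly dominant, since $40>32$.
The values at the start of period 2 are as follows.
\begin{center}
\begin{tabular}{c|ccccc}
stocks & $(2,1)$ & $(1,1)$ & $(2,0)$ & $(1,0)$ & $(0,1)$\\ \hline
seller 1 & 56 & 38 & 72 & 40 & 0\\
seller 2 & 16 & 34 & 0 & 0 & 40
\end{tabular}
\end{center}
In period 1, the price 17 is rejected at $(1,1)$, $(2,0)$ and $(1,0)$. At
$(2,1)$, seller 1 obtains $17+38=55$ by selling and at least 56 otherwise, so it
rejects. Seller 2 then accepts, because $17>16$, and seller 1 obtains 72. Thus
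\[
\Delta_1(1,2,\bz)=72-38>72-40=\Delta_1(1,2,\be_2),
\]
and (6) fails.

\subsection*{Necessity in (c): the remaining families}

Assume now that there is no pair of opposite arcs. Sellers on no list can be
ignored. Call two sellers {\it twins} if they appear on exactly the same lists.

Suppose that in every path $i\to j\to k$, the seller $j$ is a twin of $i$ or of
$k$. Cut a list into maximal runs of twins. Three runs would give a path
contradicting this assumption. So there are at most two runs, each of them a
whole class of twins, ordered by $\to$. For the same reason, no class is second
on one two-class list and first on another. Labeling as upper the classes that
are first on some two-class list, we obtain a layering.

If there is no layering, we thus have $1\to2\to3$, with 2 a twin of neither 1 nor
3. Restrict the lists to these three sellers. We can choose lists $X,Y,U,V$, all
in increasing order, such that
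\begin{itemize}
\item $X$ contains 1 and 2, and $Y$ contains 2 and 3;
\item $U$ contains exactly one of 1 and 2, and $V$ exactly one of 2 and 3.
\end{itemize}
Indeed, if $(1,2,3)$ occurs, then all restricted lists are increasing. Otherwise
we can take $X=V=(1,2)$ and $Y=U=(2,3)$. Whenever the list $(1,3)$ occurs, we
choose $U=V=(1,3)$ instead.

Let $C_1=1$ and $C_2=2$. The buyers are given in the table, where all unassigned
probability goes to the empty list. Periods 5 and 6 are included only if
$3\in V$.
\begin{center}
\begin{tabular}{c|c|l}
period & price & list\\ \hline
1 & 4 & $V$ if $2\in V$, and $Y$ otherwise\\
2 & 7 & $Y$ with probability $1/2$\\
3 & 20 & $X$ with probability $3/4$; if $1\in U$, $U$ with probability $1/4$\\
4 & 16 & with probability $1/2$: $X$ if $1\in U$, and $U$ otherwise\\
5 & 6 & $V$\\
6 & 5 & $V$
\end{tabular}
\end{center}
All lists are increasing, so we can solve for sellers 1, 2 and 3 in turn. The
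decisions of sellers 1 and 2 found below are strict, and do not depend on $s_3$.
We compare the starting values $s_1=0$ and $s_1=1$.

{\it Seller 1.} If $s_1=0$, seller 1 can expect at least 15 from period 3. So it
keeps its unit until then, and sells it there if listed. By the choice of $U$ and
$V$, it is never both listed and in stock afterwards.

{\it Seller 2.} This seller accepts whatever reaches it in periods 3 and 4, and
is not listed later. At the start of period 3, its values with one and two units
are $8$ and $8$ if $s_1=0$. They are $17$ and $23$ if $s_1=1$. In both cases it
accepts 7 with two units, and rejects 7 with one unit. At the start of period 2,
its second unit is therefore worth $7/2$ if $s_1=0$, and $13/2$ if $s_1=1$. So it
sells in period 1 if $s_1=0$, and does not if $s_1=1$.

{\it Seller 3.} If $s_1=0$, the only offer that reaches seller 3 in periods 1--4
is 7, with probability $1/2$. If $s_1=1$, the possible offers are these:
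\begin{itemize}
\item 4, only if $3\in V$;
\item 20, with probability $1/4$, only if $U=(1,3)$;
\item 16, only after seller 2 has sold in both periods 2 and 3, and so with
probability at most $\frac12\cdot\frac34\cdot\frac12=\frac3{16}$.
\end{itemize}
The offers 20 and 16 never both reach seller 3.

If $2\in V$, then $3\notin V$ and $U\ne(1,3)$. With $C_3=1$ we get
\[
v_3(1,1,\bz)=\frac72>3\ge v_3(1,1,\be_1),
\]
and (2) fails.

If $3\in V$, take $C_3=2$. The final offers 6 and 5 reach seller 3 for certain,
and at most one earlier offer exceeds 6. With either one or two units, accepting
every offer except 4 is optimal even in hindsight. The second unit therefore adds
6 if an offer above 6 arrives, and 5 otherwise. Hence
\[
\Delta_3(1,2,\bz)=5+\frac12>5+\frac14+\frac3{16}\ge\Delta_3(1,2,\be_1),
\]
and (6) fails. $\Box$

\end{document}
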